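# Gaussian equivalence for inference from the hypergraph adjacency matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adjacency matrix of a hypergraph records how many hyperedges contain each pair of vertices. We determine what this matrix reveals about an arbitrary inhomogeneous random $d$-uniform hypergraph with comparable hyperedge probabilities at most $1/3$, provided its entries have mean at least $n^\delta$. Up to an explicit error and a vanishing change of noise level, it carries the same information about every latent variable as a Gaussian matrix with the same conditional mean and covariance. No low-rank or block structure is assumed, and the matrix need not be close to Gaussian in law. We deduce the asymptotically optimal risk of testing between two such models. We also show that structure hidden from pairs, triples or quadruples of vertices yields at most $O(n)$, $O(1)$ or $o(1)$ nats, respectively. Finally, we exhibit a planted set that leaves no trace in the expected matrix and can nevertheless be recovered to any prescribed constant accuracy.

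## 1 Introduction

A $d$-uniform hypergraph on $[n]$ is a family of indicators $H=(H_e)_{e\in\mathcal E}$, where $\mathcal E=\binom{[n]}d$. It is frequently replaced by its *adjacency matrix*
$$A_{ij}=\sum_{e\supset\{i,j\}}H_e\quad(i\ne j),\qquad A_{ii}=0 .$$
We regard $A$ as a vector indexed by $\mathcal P=\binom{[n]}2$. Then $A=WH$, where the column $w_e$ of $W$ is the indicator of the pairs inside $e$.

Alaluusua and Vinay Kumar [1] ask how much statistical information this replacement destroys. They prove that spectral methods applied to $A$ find a planted clique at the $\sqrt n$ scale, and they leave the limits of inference from $A$ open. The obstacle to finding those limits is the likelihood, which is a sum over all hypergraphs with a given matrix. Spectral methods avoid it by looking for signal only in the expectation of $A$. However, the matrix contains more than that.

**Example 1.1.** Let $n=6$ and $d=3$. In one model the triples $135,146,236,245$ appear with probability $1/3$. In another, the triples $136,145,235,246$ do. All other triples appear with probability $1/6$. The two models have the same $\mathbb EA$, but $\operatorname{Cov}(A_{13},A_{15})$ is $2/9$ in the first and $5/36$ in the second.

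We show that for large $n$ the mean and covariance together account for essentially everything.

**Definition 1.2 (Inhomogeneous model and its Gaussian counterpart).** Fix $d\ge3$, $K\ge1$ and $\delta>0$. Put $N=\binom{n-2}{d-2}$ and $\mu=pN$, and let $p=p_n$ satisfy
$$\mu\ge n^\delta,\qquad Kp\le 1/3. \tag{1.1}$$
Let $\mathcal Q=[p,Kp]^{\mathcal E}$, and write $v_e=q_e(1-q_e)$ for $q\in\mathcal Q$. Let $(U,q)$ be any random pair taking finitely many values, with $q\in\mathcal Q$. Given $(U,q)$, draw $H_e\sim\operatorname{Ber}(q_e)$ independently and set $A=WH$. For $|\eta|\le1/10$, draw
$$G_\eta\sim\mathcal N\big(Wq,\ \Sigma_q+\eta p\,WW^\top\big),\qquad \Sigma_q=W\operatorname{diag}(v)W^\top .$$
Thus $G=G_0$ has the same conditional mean and covariance as $A$.

We consider three problems.

- **Information:** determine the mutual information $I(U;A)$. Here $U$ may be a vector of community labels, a single label, or a bit indicating whether anything was planted.
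- **Detection:** test a given $q$ against a given $q'$. The least sum of the two error probabilities is $1-\mathrm{TV}(\mathbb P_q,\mathbb P_{q'})$, where $\mathbb P_q$ is the law of $A$.
- **Recovery:** estimate a planted set $S$ on which $q$ depends.

Section 2 reviews earlier work. Section 3 states the results, Section 4 discusses them, and Section 5 proves them. Appendix A contains facts about $W$ and about Gaussian laws.

### 1.1 Our contributions

- **Gaussian equivalence:** for every $(U,q)$, the quantity $I(U;A)$ lies between $I(U;G_\eta)$ and $I(U;G_{-\eta})$, up to an explicit error. In particular, only marginals of order at most four matter.
- **Detection:** if $p^3n^{4-d}\to0$, the optimal risk for any two models is asymptotically the Gaussian one. This condition is automatic for $d\ge5$.
- **Recovery:** third-order structure can be recovered from $A$ even when $\mathbb E[A\mid S]$ does not depend on $S$. For $p\le n^{-1/2}$, a positive fraction of errors is unavoidable.

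**Notation.** Positive constants $c,C$ depend only on $d,K,\delta$ unless stated otherwise, and $n$ is sufficiently large. Logarithms are natural, and $\operatorname{Ent}$ is Shannon entropy. The norms $\|\cdot\|_1,\|\cdot\|_2,\|\cdot\|_\infty$ are entrywise. The *$t$-marginal* of $x\in\mathbb R^{\mathcal E}$ is the vector
$$x^{(t)}_V=\sum_{e\supset V}x_e,\qquad V\in\tbinom{[n]}t,$$
which is zero if $t>d$. We write $\Lambda=W\mathbb Z^{\mathcal E}$. For $z\in\Lambda$, the length $|z|$ is the least number of vectors $\pm w_e$ that sum to $z$.

## 2 Related work

Recovery from $A$ has been studied for block models by Gaudio and Joshi [11] and for planted cliques in [1]. For very sparse hypergraphs, the limits of inference can be found by undoing the projection. Extending [4], Bresler, Guo, Polyanskiy and Yao [5] show that an Erdős–Rényi hypergraph can be reconstructed from $A$ below the scale $\mu=n^{-2/(d+1)}$, and not even partially above it. Gong, Li and Xu [12] treat noisy projections, and LaRock and Lambiotte [18] enumerate preimages in small cases. Under (1.1) the projection is far from invertible.

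The closest results in form are the universality theorems of Deshpande, Abbe and Montanari [10], Krzakala, Xu and Zdeborová [16], and Lelarge and Miolane [19]. They replace a non-Gaussian observation of a low-rank matrix by a Gaussian one, at a cost of $o(n)$ in mutual information. They require conditionally independent entries. In our setting the dependence between entries can be the whole signal.

Another line of work compares a projected law with a simpler one in total variation. This has been done for random intersection graphs [6], and for Erdős–Rényi graphs with added triangles [3]. The local limit theorem of Kuperberg, Lovett and Peled [17] applies to $A$ in the homogeneous case, once the number of hyperedges exceeds a large power of $n$. Closeness to a Gaussian law cannot be expected throughout (1.1). Each entry has skewness of order $\mu^{-1/2}$, and there are about $n^2$ entries with which to detect it.

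Our proof uses several known ideas.

- Ordering channels by $I(U;\cdot)$ for all $U$ is the "less noisy" order of Körner and Marton [15].
- Differentiating information along a path to a Gaussian follows the entropic central limit theorem [2].
- Deducing approximate shift invariance from small entropy is familiar from random walks on groups [14]. The entropies of a hypergraph and its projection are compared in [5].
- We use Bernoulli part extraction [9], the multiplication of smoothness bounds over independent summands [20], and local decoding of inclusion matrices [17].
- Moment matching is used to bound total variation for sums of indicators in [8].

Standard facts from information theory can be found in [7].

## 3 Main results

The means and covariances of two models $q,q'$ are compared through
$$D_1^2=\frac{\|(q-q')^{(2)}\|_2^2}{\mu},\qquad D_2^2=\sum_{t=2}^4\frac{\|(v-v')^{(t)}\|_2^2}{\mu^2},\qquad D^2=D_1^2+D_2^2 .$$
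Up to constants, $D^2$ is the Kullback–Leibler divergence between the Gaussian counterparts (Lemma A.3).

For random $q$, fix any reference point $q^0\in\mathcal Q$. Let $\bar D_1^2,\bar D_2^2,\bar D^2$ be the expectations of these quantities with $q'=q^0$. Set
$$\omega=\frac{n^2p^4}{\mu}\asymp p^3n^{4-d},\qquad \beta=\omega+\frac{1+\bar D_2^2}{\mu}+\frac{\bar D_1^2}{\mu^2}.$$

### 3.1 Gaussian equivalence

**Theorem 3.1.** There is $C=C(d,K,\delta)$ such that, for every $(U,q)$ as in Definition 1.2 and every $\eta\in[C\mu^{-1/4},1/10]$,
$$I(U;G_{\eta})-\frac{C\beta}{\eta}\ \le\ I(U;A)\ \le\ I(U;G_{-\eta})+\frac{C\beta}{\eta}.$$

The constant does not depend on the number of values of $(U,q)$. The change of noise level can be removed as follows.

**Corollary 3.2.** For every $(U,q)$,
$$|I(U;A)-I(U;G)|\le C\big(\mu^{-1/4}(1+\bar D^2)+\sqrt\omega\,\bar D+\omega\big).$$

For models with one label per vertex, the critical scale is $\bar D^2=O(n)$. There the error is $o(n)$ whenever $d\ge4$ or $p\to0$.

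**Corollary 3.3 (Information by order).** Let $t\in\{2,3,4\}$ and $t<d$. If $q^{(2)}$ and $v^{(t)}$ are nonrandom, then
$$I(q;A)\le C\big(n^{3-t}+\mu^{-1}\big).$$

For example, the hypothesis holds if $q$ takes one fixed value on the blocks of a random $t$-design with fixed parameters, and another fixed value elsewhere.

### 3.2 Detection

Let $\Gamma_q$ denote the law of $G$ given $q$.

**Theorem 3.4.** If $p^3n^{4-d}\to0$, then
$$\sup_{q,q'\in\mathcal Q}\big|\mathrm{TV}(\mathbb P_q,\mathbb P_{q'})-\mathrm{TV}(\Gamma_q,\Gamma_{q'})\big|\to0 .$$
In particular, the optimal risk of testing $q$ against $q'$ from $A$ tends to $0$ if and only if $D\to\infty$. It tends to $1$ if and only if $D\to0$.

### 3.3 Recovery

Let $n=(d-1)(k-1)+1$, and let $S$ be a uniform $k$-subset of $[n]$. For a constant $\vartheta>0$, put
$$q_e=\begin{cases}p(1+\vartheta),&|e\cap S|=2,\\ p(1+\vartheta\varrho),&|e\cap S|=0,\\ p,&\text{otherwise,}\end{cases}\qquad \varrho=\frac{\binom{n-k}{d-2}-\binom k2\binom{n-k-2}{d-4}}{\binom{n-k-2}{d-2}} .$$
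Here $\varrho\to\frac{d-1}{2(d-2)}\in(\frac12,1]$. We assume (1.1) with $K=1+2\vartheta$.

**Theorem 3.5.** In this model $\mathbb E[A_{ij}\mid S]$ is the same for all $S$ and all $i\ne j$. Moreover:

(a) For every $\varepsilon\in(0,1)$ and every $\vartheta\ge\vartheta_0(d,\varepsilon)$, some estimator $\hat S(A)$ satisfies $\mathbb E|\hat S\triangle S|\le\varepsilon n$ for all large $n$.

(b) If $np^2\le1$, then for every $\vartheta$ there is $c>0$ such that every estimator satisfies $\mathbb E|\hat S\triangle S|\ge cn$ for all large $n$.

## 4 Discussion

### 4.1 Proof strategy

We add Poisson numbers of signed hyperedges to $A$, so that at time $s$ the mean is multiplied by $\sqrt s$ and the covariance by approximately $s$. After rescaling, the process tends to $G_\eta$. For a Gaussian vector and $\eta=0$, this evolution would be a dilation, which preserves information.

For $A$, the evolution differs from a dilation by terms involving cumulants of order three and higher. An entropy count shows that the law of $A$ is very smooth on its lattice, so these terms can be rewritten by matching finitely many moments.

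The part of these terms that depends on $q$ is controlled by $\beta$. The remaining part is large, but it can be expressed through rare long jumps that do not depend on $q$. Such jumps affect the information less than the extra noise of relative size $\eta$ does. Hence the sign of $\eta$ determines the direction in which the information moves.

### 4.2 Comparison with tensor-based benchmarks and outlook

The full hypergraph separates $q$ from $q'$ exactly when $\|q-q'\|_2^2/p\to\infty$. This quantity can be of order $n^2\mu$. In contrast, the bounds of Corollary 3.3 do not grow with $\mu$.

The additive error in Theorem 3.1 often vanishes. For fixed $p$ and $d\ge5$, we have $\beta=O(1/n)$ for every prior. For a planted dense subhypergraph, with probability $Kp$ inside a set of size at most $\sqrt n$ and $p$ elsewhere, we have $\beta=O(\omega+1/\mu)$. In such cases the theorem controls even a single bit, such as the indicator of a composite alternative.

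The results have three limitations.

- They require comparable probabilities at most $1/3$. Thus they cover planted dense subhypergraphs, but not cliques with $q_e=1$.
- They do not cover the range between the reconstruction threshold of [5] and $\mu=n^{o(1)}$.
- They are not algorithmic. The estimator in Theorem 3.5(a) uses exhaustive search.

## 5 Proofs

### 5.1 Proof of Theorem 3.1

Fix a large even integer $r$, to be chosen in terms of $d$ and $\delta$. Constants may depend on $r$. For a time $s\ge1$, put $\sigma^2=s\mu$, so that $n\le\sigma^{2/\delta}$ and $s\le\sigma^2$.

A quantity is *moderate* if it is at most $C\sigma^{b}$ with $b$ independent of $r$. It is *negligible* if it is at most $C\sigma^{-b_r}$, where $b_r\to\infty$ as $r\to\infty$. All bounds are uniform in $s$, $\eta$ and the law of $(U,q)$.

#### 5.1.1 An interpolation on the lattice

Allow $\eta$ to have either sign, with $0<|\eta|\le1/10$. Define
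$$\zeta_e=H_e+\Pi_e^+-\Pi_e^-,\qquad Y=Y_s=\sum_e\zeta_ew_e\in\Lambda .$$
Given $(U,q)$, all the variables $H_e,\Pi_e^\pm$ are independent, and $\Pi_e^\pm$ is Poisson with mean
$$\lambda_e^\pm=\tfrac12\big[(s-1)v_e+\eta p(s-s^{3/4})\pm(\sqrt s-1)q_e\big].$$
We have $v_e\ge2q_e/3$, $\sqrt s-1\le(s-1)/2$ and $s-s^{3/4}\le s-1$. Therefore
$$(s-1)p/30\le\lambda_e^\pm\le C(s-1)p. \tag{5.1}$$
Given $q$, the cumulants of $\zeta_e$ satisfy
$$\kappa_{1,e}=\sqrt s\,q_e,\qquad\kappa_{2,e}=sv_e+\eta p(s-s^{3/4})\asymp sp,\qquad|\kappa_{j,e}|\le Csp\quad(j\le r). \tag{5.2}$$

Let $P_q$ be the law of $Y$ given $q$. Let $\pi(u,y)$ and $\pi(y)$ be the mass functions of $(U,Y)$ and of $Y$. For $s>1$ they are positive for all $y\in\Lambda$ and all $u$ in the support of $U$. Define
$$\iota(u,y)=\log\frac{\pi(u,y)}{\mathbb P(U=u)\pi(y)},\qquad\mathcal I(s)=I(U;Y_s).$$

**Lemma 5.1.** For $s>1$,
$$|\iota(u,y)|\le Cn^{d+1}(s+|y|),\qquad \mathcal I'(s)=\sum_{u,y}\partial_s\pi(u,y)\,\iota(u,y). \tag{5.3}$$
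Also, $\mathcal I(s)\to I(U;A)$ as $s\downarrow1$, and $\mathcal I(s)\to I(U;G_\eta)$ as $s\to\infty$ with $n$ fixed.

*Proof.* Put $\tau=(s-1)p$. By (5.1), the Poisson part of $Y$ equals a given point of length $l$ with probability between
$$e^{-Cn^d\tau}(c\tau)^l/l!\qquad\text{and}\qquad(Cn^d\tau)^l/l! .$$
The lower bound uses one shortest representation. The upper bound uses that at least $l$ jumps are needed. Changing $q$ changes the probability of each value of $H$ by a factor at most $C^{n^d}$. Hence $|\log(P_q(y)/P_{q'}(y))|\le Cn^{d+1}(s+|y|)$, which gives the bound on $\iota$.

This bound and the Poisson tails justify termwise differentiation of $\mathcal I=\sum\pi\iota$, and also the limit $s\downarrow1$. The derivative has the stated form because $\sum_u\pi(u,y)\partial_s\iota(u,y)=0$ for each $y$.

By (5.2), $Y_s/\sqrt s$ converges in law to $G_\eta$ given $q$. The characteristic function of $Y_s$ has modulus at most
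$$\exp\Big(-c\tau\sum_e(1-\cos\langle\xi,w_e\rangle)\Big).$$
The sum vanishes only on $2\pi$ times the dual lattice of $\Lambda$, and its Hessian there is nondegenerate by Lemma A.1. Fourier inversion and dominated convergence give, uniformly in $y\in\Lambda$,
$$s^{|\mathcal P|/2}P_q(y)-\operatorname{covol}(\Lambda)f_q(y/\sqrt s)\to0,$$
where $f_q$ is the conditional density of $G_\eta$. Mutual information is the expected divergence of the posterior of $U$ from its prior. This divergence is a bounded continuous function of the posterior, so tightness and convergence of Riemann sums finish the proof. ∎

We multiply signed measures on $\Lambda$ by convolution. Let $T_z$ be the unit mass at $z$, and write $T_e=T_{w_e}$. Define a submultiplicative norm and a *symbol* by
$$\|\nu\|_*=\sum_z|\nu(z)|(1+|z|)^r,\qquad\hat\nu(\xi)=\sum_{j<r}\frac1{j!}\sum_z\nu(z)\langle\xi,z\rangle^j .$$
Terms of degree at least $r$ in $\xi$ are always discarded, so symbols multiply under convolution. Write $\xi_e=\langle\xi,w_e\rangle$.

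For a random variable $X$, let $[X]_q$ be the measure $y\mapsto\mathbb E[X\mathbf 1\{Y=y\}\mid q]$. Differentiating the generating function of each $\zeta_e$ shows that, for distinct $e_1,\dots,e_j$,
$$[\zeta_{e_1}\cdots\zeta_{e_j}]_q=M_{e_1}\cdots M_{e_j}P_q,\qquad M_e=\frac{q_eT_e}{1-q_e+q_eT_e}+\lambda_e^+T_e-\lambda_e^-T_e^{-1}. \tag{5.4}$$
The fraction is a geometric series with ratio at most $1/2$ in absolute value. Thus
$$\|M_e\|_*\le Csp,\qquad\hat M_e=\sum_{j\ge1}\frac{\kappa_{j,e}\,\xi_e^{j-1}}{(j-1)!}. \tag{5.5}$$

#### 5.1.2 Smoothness from entropy

**Lemma 5.2.** For all $q$ and all $e_1,\dots,e_r$,
$$\Big\|\prod_{l=1}^r(T_{e_l}-1)\,P_q\Big\|_1\le C\sigma^{-3r/4}.$$

*Proof.* We use twice the following fact: if the variables $X_e$ are independent, then $\sum_eI(X_e;Z)\le\operatorname{Ent}(Z)$ for any discrete $Z$. In both uses, $Z$ has $\binom n2$ nonnegative integer coordinates with mean at most $\sigma^2$. Therefore $\operatorname{Ent}(Z)\le Cn^2\log\sigma$.

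*Case $s\ge2$.* Let $Q$ be the law of $Z=\sum_eX_ew_e$, where the $X_e$ are independent Poisson variables of mean $\lambda=sp/(60r)$. By (5.1), $Q^r$ is a convolution factor of $P_q$.

We have $\mathbb E[X_e\mid Z=y]=\lambda Q(y-w_e)/Q(y)$. Any law with mean $\lambda x$ has divergence at least $\lambda(x\log x-x+1)$ from $\operatorname{Poisson}(\lambda)$. Averaging over $y$ and applying Pinsker's inequality gives
$$I(X_e;Z)\ge\lambda\,\mathrm{KL}(T_eQ\,\|\,Q)\ge\tfrac\lambda2\|(T_e-1)Q\|_1^2 .$$
By symmetry in $e$, it follows that $\|(T_e-1)Q\|_1^2\le C\sigma^{-2}\log\sigma$. Now apply one difference to each copy of $Q$.

*Case $s<2$.* Independently for each $e$, place $e$ in at most one of the sets $B_1,\dots,B_r$, choosing each with probability $p/r$. If $e$ is placed, let $H_e$ be a fair coin. Otherwise let $H_e\sim\operatorname{Ber}((q_e-p/2)/(1-p))$. This gives the correct law of $H$.

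With $Q_B=\prod_{f\in B}(1+T_f)/2$, the norm in the lemma is at most
$$\mathbb E\prod_l\|(T_{e_l}-1)Q_{B_l}\|_1\le\prod_l\mathbb E\|(T_{e_l}-1)Q_{B_l}\|_1 .$$
Indeed, each factor is nonnegative and nonincreasing in $B_l$, and the indicators $\mathbf 1\{e\in B_l\}$ are negatively associated [13].

Condition on $B=B_1$ and put $Z=\sum_{f\in B}H_fw_f$. For $e\in B$, Pinsker's inequality gives
$$I(H_e;Z)\ge\tfrac18\|(T_e-1)Q_{B\setminus\{e\}}\|_1^2 .$$
Sum over $e\in B$ and average over $B$. The event $e\in B$ is independent of $B\setminus\{e\}$, so symmetry gives
$$\frac{p|\mathcal E|}{8r}\,\mathbb E\|(T_e-1)Q_{B\setminus\{e\}}\|_1^2\le Cn^2\log\sigma .$$
By monotonicity, $\mathbb E\|(T_e-1)Q_B\|_1\le C\sigma^{-1}\sqrt{\log\sigma}$, as required. ∎

#### 5.1.3 Matching moments

The next lemma shows that $\nu P_q$ essentially depends only on the symbol of $\nu$.

**Lemma 5.3.** If $\hat\nu=0$, then $\|\nu P_q\|_1\le C\sigma^{-3r/4}\|\nu\|_*$.

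*Proof.* Put $\epsilon=\sigma^{-3r/4}$. For a function $h$ with $|h|\le1$, let $g(z)=\mathbb E[h(Y+z)\mid q]$. We must bound $\sum_z\nu(z)g(z)$.

The measure $T_z-1$ is a sum of $|z|$ terms of the form $\pm T_{z'}(T_e-1)$. By Lemma 5.2, every $r$-fold difference of $g$ along $z_1,\dots,z_r\in\Lambda$ is at most $C\epsilon\prod_l|z_l|$.

Let $m_0$ be the integer from Lemma A.1. By Newton interpolation, there is a polynomial $\varphi$ of degree less than $r$ such that the function $x\mapsto(g-\varphi)(m_0x)$ on $\mathbb Z^{\mathcal P}$ has all forward differences of order less than $r$ equal to zero at the origin. Its differences of order $r$ are at most $C\epsilon$ everywhere. Summing $r$ times along shortest lattice paths gives
$$|(g-\varphi)(m_0x)|\le C\epsilon\|x\|_1^r .$$

Now fix $z\in\Lambda$ and consider the sequence $i\mapsto(g-\varphi)(iz)$ on $\{0,\dots,rm_0\}$. Its $r$th differences are at most $C\epsilon|z|^r$, and so are its values at multiples of $m_0$. These data determine the sequence through a linear map that depends only on $r$ and $m_0$. Hence $|(g-\varphi)(z)|\le C\epsilon|z|^r$. Finally, $\sum_z\nu(z)\varphi(z)=0$ because $\hat\nu=0$. ∎

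Conversely, a prescribed symbol can be realized with a controlled density.

**Lemma 5.4.** Fix $q$, and let $F=\sum_{j=1}^{r-1}\langle F_j,\xi^{\otimes j}\rangle$ for arbitrary tensors $F_j$. There are a measure $\nu$ and a polynomial $X$ in $(\zeta_e)$ such that
$$\hat\nu=F,\qquad\nu P_q=[X]_q,\qquad\|\nu\|_*\le C\sum_j\|F_j\|_1,\qquad\|X\|_{L^r}\le C\sum_j\sigma^{-j}\|F_j\|_2 .$$

*Proof.* Take $R^{(1)},\dots,R^{(r)}$ from Lemma A.1, and define random vectors
$$Z^{(l)}_\alpha=\sum_fR^{(l)}_{f\alpha}\,\frac{\zeta_f-\kappa_{1,f}}{\kappa_{2,f}},\qquad\alpha\in\mathcal P .$$
They are centered. They are independent because they use disjoint sets of hyperedges.

Lemma A.1 gives $\|R^{(l)}x\|_\infty\le C\|x\|_2/N$ and $\|R^{(l)}x\|_2^2\le C\|x\|_2^2/N$. By (5.2), the $i$th cumulant of $\langle x,Z^{(l)}\rangle$ is at most $C\|x\|_2^i\sigma^{2-2i}$ in absolute value, for $2\le i\le r$. Hence
$$\|\langle x,Z^{(l)}\rangle\|_{L^r}\le C\|x\|_2/\sigma .$$
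For a tensor $B$ of order $j$, let $X_B=\langle B,Z^{(1)}\otimes\dots\otimes Z^{(j)}\rangle$. Conditioning on all but one factor and using Minkowski's inequality gives, by induction on $j$,
$$\|X_B\|_{L^r}\le C\sigma^{-j}\|B\|_2 .$$

Let $\nu_B$ be obtained from $X_B$ by substituting $M_f$ for $\zeta_f$. By (5.4) and (5.5), $[X_B]_q=\nu_BP_q$ and $\|\nu_B\|_*\le C\|B\|_1$. Its symbol is
$$\hat\nu_B=\sum_{i_1,\dots,i_j\ge1}\big\langle(S^{(1)}_{i_1}\otimes\dots\otimes S^{(j)}_{i_j})B,\ \xi^{\otimes(i_1+\dots+i_j)}\big\rangle,$$
where
$$S_i^{(l)}x=\sum_f\frac{\kappa_{i+1,f}}{i!\,\kappa_{2,f}}(R^{(l)}x)_f\,w_f^{\otimes i}.$$
The map $S_1^{(l)}=WR^{(l)}$ is the identity. Each entry of $S_i^{(l)}x$ involves at most $N$ hyperedges. By Lemma A.1, $S_i^{(l)}$ therefore has bounded absolute row and column sums, so it is bounded on both $\ell^1$ and $\ell^2$.

Thus $\hat\nu_B$ equals $\langle B,\xi^{\otimes j}\rangle$ plus terms of higher degree, whose tensors are bounded by those of $B$ in both norms, up to a constant. Solving in order of increasing degree, we find tensors $B_j$ with
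$$\sum_j\hat\nu_{B_j}=F,\qquad\|B_j\|_a\le C\sum_{i\le j}\|F_i\|_a\quad(a=1,2).$$
Take $\nu=\sum_j\nu_{B_j}$ and $X=\sum_jX_{B_j}$. ∎

#### 5.1.4 Increments of the posterior

Let $s>1$. Put $\gamma=\sigma^{-1/2}$, $\ell=\lceil1/\gamma\rceil$ and $R=R^{(1)}$. Define
$$x_z=\iota(U,Y+z)-\iota(U,Y),\qquad\mathcal J_e=\mathbb E\,x_{w_e}^2,\qquad b_e(y)=(Ry)_e .$$

**Lemma 5.5.** Let $z=iw_e$ with $1\le|i|\le r\ell$. Up to negligible additive errors:

(a) $\mathbb Ex_z^2+|\mathbb Ex_z|\le Ci^2\mathcal J_e$.

(b) $\mathbb E[x_{w_e}+x_{-w_e}]\le-\mathcal J_e/3$.

(c) If $|i|\le r$, then $|\mathbb E[b_e(Y)(x_z-x_{-z})]|\le C\gamma\,sp\,\mathcal J_e$.

*Proof.* **Good points.** Call $(u,y)$ *good* if $\|y\|_\infty\le2K\sigma^2$ and, for every $w=\pm w_f$, both ratios
$$\pi(u,y-w)/\pi(u,y)\qquad\text{and}\qquad\pi(y-w)/\pi(y)$$
lie in $[e^{-\gamma},e^\gamma]$. We claim that $(U,Y)$ is bad with negligible probability.

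The condition on $\|Y\|_\infty$ follows from (5.2) and the $r$th moment of each coordinate. For the ratios, apply Lemma 5.4 to the symbol of $T_w-1$, and then apply Lemma 5.3. For each $q$, this gives $X$ with $\|X\|_{L^r}\le C/\sigma$ such that $\|(T_w-1)P_q-[X]_q\|_1$ is negligible. After averaging over $q$, the two ratios equal $1+\mathbb E[X\mid U,Y]$ and $1+\mathbb E[X\mid Y]$, up to negligible errors in $L^1$. Markov's inequality and a union bound prove the claim.

Let $\Omega_z$ be the set of $(u,y)$ such that $(u,y+jw_e)$ is good for every integer $j$ between $0$ and $i$ inclusive. If $j$ is the first bad index, then $\pi(u,y)\le e^{2r}\pi(u,y+jw_e)$. Summing over $j$ shows that $\mathbb P(\Omega_z^c)$ is negligible. Note that $(u,y)\in\Omega_z$ if and only if $(u,y+z)\in\Omega_{-z}$. On $\Omega_z$ we have $|x_z|\le2|i|\gamma\le C$.

**An identity.** Let $\psi(x)=e^x-1-x\ge0$. Posterior probabilities sum to one, so $\mathbb E[e^{x_z}\mid Y]=1$. For $b=1$ or $b=b_e$, we claim that
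$$\mathbb E[b(Y)x_z]=-\mathbb E[b(Y)\psi(x_z)]=-\mathbb E[b(Y)\psi(x_z);\Omega_z]+\text{negligible}. \tag{5.6}$$
The first equality is immediate. For the second, write
$$\mathbb E[e^{x_z};\Omega_z^c]=\sum_{(u,y)\notin\Omega_z}\pi(u,y+z)\frac{\pi(y)}{\pi(y+z)} .$$
Terms with $\pi(y)\le e^{2r}\pi(y+z)$ contribute at most $e^{2r}\mathbb P(\Omega_{-z}^c)$. For any other $y$, no pair $(u,y)$ lies in $\Omega_z$, so the remaining terms contribute at most $\mathbb P(\Omega_z^c)$. The variables $b(Y)$ and $x_z$ have moderate fourth moments by (5.3), and $\mathbb E[b^2e^{x_z}]=\mathbb Eb^2$. Cauchy–Schwarz now gives (5.6).

**Conclusion.** On $\Omega_z$, the increment $x_z$ is a sum of $|i|$ one-step increments, and $\pi$ varies by a bounded factor along the segment. Hence $\mathbb E[x_z^2;\Omega_z]\le Ci^2\mathcal J_e$. The contribution of $\Omega_z^c$ is negligible. Together with (5.6), this proves (a).

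For (b), use $\mathbb Ex_{-w_e}\le0$, and $\psi(x_{w_e})\ge x_{w_e}^2/3$ on $\Omega_{w_e}$.

For (c), apply (5.6) to $z$ and to $-z$, and translate the second sum by $z$. Up to a negligible error, the expectation in (c) equals
$$\sum_{(u,y)\in\Omega_z}\big[b_e(y+z)\pi(u,y+z)\psi(-x_z)-b_e(y)\pi(u,y)\psi(x_z)\big].$$
On $\Omega_z$ we have $|b_e(y)|\le Csp$ and $|b_e(y+z)-b_e(y)|\le C/N\le C\gamma sp$. Also $\pi(u,y+z)=(1+O(\gamma))\pi(u,y)$ and $\psi(\pm x_z)=(1+O(\gamma))x_z^2/2$. The leading terms cancel, leaving $O(\gamma sp\,\mathbb Ex_z^2)$. Now apply (a). ∎

#### 5.1.5 Conclusion of the proof

By solving a Vandermonde system, choose constants $l_1,\dots,l_r$ such that
$$L_f=\sum_{i=1}^rl_i(T_f^i-T_f^{-i})$$
has symbol $\xi_f$. The lattice version of a dilation is $\frac12\sum_fL_f(b_fP_q)$, where $b_fP_q$ is a pointwise product.

By (5.4), $b_fP_q=\sum_e(RW)_{fe}M_eP_q$. Since $WR$ is the identity, the dilation acts on $P_q$ as convolution with a measure whose symbol is
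$$\frac12\sum_e\xi_e\hat M_e=\sum_e\sum_j\frac j2\,\kappa_{j,e}\frac{\xi_e^j}{j!}.$$
On the other hand,
$$\partial_sP_q=\sum_e\big[\partial_s\lambda_e^+\,(T_e-1)+\partial_s\lambda_e^-\,(T_e^{-1}-1)\big]P_q,$$
and the measure acting here has symbol $\sum_{e,j}\partial_s\kappa_{j,e}\,\xi_e^j/j!$. Therefore
$$s\,\partial_sP_q=\frac12\sum_fL_f(b_fP_q)+\nu_qP_q,\qquad\hat\nu_q=\sum_e\sum_{1\le j<r}a_j(q_e)\frac{\xi_e^j}{j!}, \tag{5.7}$$
where $a_j(q_e)=s\,\partial_s\kappa_{j,e}-\frac j2\kappa_{j,e}$ and $\|\nu_q\|_*$ is moderate. The definition of $\lambda_e^\pm$ gives
$$a_1=0,\qquad a_2=\tfrac14\eta ps^{3/4},\qquad|a_j|\le Csp .$$

Put $\mathcal J=sp\sum_e\mathcal J_e$. By (5.3), we obtain $s\mathcal I'(s)$ by pairing (5.7) with $\iota(U,\cdot)$ and averaging over $(U,q)$. We omit negligible errors until the final step. By Lemma 5.5(c), the dilation contributes $O(\gamma\mathcal J)$. We replace $\nu_q$ by a sum of three measures with the same total symbol.

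**Added noise.** The first measure is
$$\frac{a_2}2\sum_e(T_e+T_e^{-1}-2).$$
By Lemma 5.5(b), its contribution multiplied by $\operatorname{sgn}(\eta)$ is at most $-|\eta|s^{-1/4}\mathcal J/24$.

**Higher cumulants of the reference model.** The second measure is
$$\sum_e\sum_{i=0}^{r-1}c_{e,i}\,T_{i\ell w_e}.$$
Its coefficients solve the Vandermonde system
$$\sum_ic_{e,i}(i\ell)^j=\begin{cases}0,&0\le j\le2,\\ a_j(q_e^0)-a_2\mathbf 1\{j\text{ even}\},&3\le j<r.\end{cases}$$
Thus $|c_{e,i}|\le Csp\,\ell^{-3}$. This measure does not depend on $q$, and $\sum_ic_{e,i}=0$. By Lemma 5.5(a), its contribution is
$$\sum_{e,i}c_{e,i}\,\mathbb Ex_{i\ell w_e}=O(\mathcal J/\ell)=O(\gamma\mathcal J).$$

**Dependence of the higher cumulants on $q$.** The remaining symbol is
$$\sum_{3\le j<r}\langle F_j,\xi^{\otimes j}\rangle,\qquad F_j=\frac1{j!}\sum_eh_{j,e}\,w_e^{\otimes j},\qquad h_{j,e}=a_j(q_e)-a_j(q_e^0).$$
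Every Bernoulli cumulant is a linear combination of $q_e$ and $v_e$, up to $O(p^3)$. So for some $c_1,c_2=O(s)$ that do not depend on $e$, we have entrywise
$$h_j=c_1(q-q^0)+c_2(v-v^0)+O(p^3)=(c_1+c_2)(v-v^0)+O(sp^2)=O(sp).$$
Use the first expression for the $2$-marginal, the second for the $3$- and $4$-marginals, and the third for higher marginals. Since $np^2\le1+n^2p^4$, Lemma A.2 gives
$$\mathbb E\|F_j\|_2^2\le Cs^2\big(\mu\bar D_1^2+\mu^2\bar D_2^2+\mu^2(1+n^2p^4)\big)=Cs^2\mu^3\beta. \tag{5.8}$$

Let $R_f$ be row $f$ of $R$. Since $\xi=\sum_f\xi_fR_f$, the remaining symbol equals
$$\sum_f\xi_fF^{[f]},\qquad F^{[f]}=\sum_{3\le j<r}\langle F_j,\,R_f\otimes\xi^{\otimes(j-1)}\rangle .$$
Apply Lemma 5.4 to each $F^{[f]}$, obtaining $\nu^{[f]}$ and $X_f$. The third measure is $\sum_fL_f\nu^{[f]}$. By (5.8) and the operator norm bound on $R$,
$$\sum_f\mathbb EX_f^2\le\frac CN\sum_{j\ge3}\sigma^{2-2j}\,\mathbb E\|F_j\|_2^2\le Cp\beta .$$
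By Cauchy–Schwarz and Lemma 5.5(a), the contribution of this measure is
$$\sum_{f,i}l_i\,\mathbb E[X_f(x_{iw_f}-x_{-iw_f})]=O\big(\sqrt{\beta\mathcal J/s}\big).$$

**The replacement error.** Let $\nu'$ be $\nu_q$ minus the three measures. Then $\hat\nu'=0$, and $\|\nu'\|_*$ is at most $\ell^r$ times a moderate quantity. Since $\ell^r\sigma^{-3r/4}\le C\sigma^{-r/4}$, Lemma 5.3 shows that $\|\nu'P_q\|_1$ is negligible. The second moment $\sum_y|\nu'P_q(y)|(1+|y|)^2$ is moderate. By Cauchy–Schwarz and (5.3), the pairing of $\nu'P_q$ with $\iota$ is negligible.

Now fix $r$ so that all negligible errors sum to at most $C\sigma^{-2}$, which is at most $C\beta/s$. Recalling that $\gamma=(s\mu)^{-1/4}$, we obtain
$$\operatorname{sgn}(\eta)\,s\mathcal I'(s)\le-\Big(\frac{|\eta|}{24}-C\mu^{-1/4}\Big)s^{-1/4}\mathcal J+C\sqrt{\frac{\beta\mathcal J}s}+\frac{C\beta}s .$$
Suppose $|\eta|\ge48C\mu^{-1/4}$. Maximizing the right side over $\mathcal J\ge0$ gives
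$$\operatorname{sgn}(\eta)\,\mathcal I'(s)\le C'\beta\,|\eta|^{-1}s^{-7/4}.$$
Integrate over $(1,\infty)$ and apply Lemma 5.1. The two signs of $\eta$ give the two inequalities of Theorem 3.1. ∎

*Proof of Corollary 3.2.* The quantity $I(U;G)$ lies between $I(U;G_\eta)$ and $I(U;G_{-\eta})$. Theorem 3.1 and Lemma A.3(b) therefore give
$$|I(U;A)-I(U;G)|\le C\eta\bar D^2+C\beta/\eta .$$
Use $\beta\le\omega+(1+\bar D^2)/\mu$, and take $\eta=\max\{C\mu^{-1/4},\ \min\{1/10,\sqrt\omega/\bar D\}\}$. ∎

*Proof of Corollary 3.3.* Choose $q^0$ in the support of $q$. Theorem 3.1 with $\eta=1/10$ and Lemma A.3(a) give
$$I(q;A)\le C(\bar D^2+\omega+1/\mu).$$
We have $\bar D_1=0$. The $t$-marginal determines all lower marginals, so only orders above $t$ contribute to $\bar D_2$. Lemma A.2 then gives $\bar D_2^2\le Cn^{3-t}$. Finally, $\omega\le Cn^{4-d}\le Cn^{3-t}$. ∎

### 5.2 Proof of Theorem 3.4

Consider any sequence of pairs $(q,q')$. Passing to a subsequence, we may assume that each of $D_1,D_2$ is bounded or tends to infinity.

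#### 5.2.1 Well-separated models

Suppose $D\to\infty$. The Gaussian distance tends to $1$ by Lemma A.3(a), and we show the same for $A$. If $D_1\to\infty$, apply Chebyshev's inequality to $\langle W(q'-q),A\rangle$.

Otherwise $D_1$ is bounded and $D_2\to\infty$. Put $B=(\Sigma_{q'}-\Sigma_q)/\|\Sigma_{q'}-\Sigma_q\|_2$, and use the statistic
$$(A-Wq)^\top B(A-Wq).$$
Its two means differ by at least $c\mu D_2-\mu D_1^2$. Its variance under $q$ is
$$2\operatorname{tr}\big((B\Sigma_q)^2\big)+\sum_ev_e(1-6v_e)(w_e^\top Bw_e)^2\le C\mu^2,$$
because $\sum_e(w_e^\top Bw_e)^2\le CN\|B\|_2^2$. Under $q'$, recentering adds a linear term of variance at most $C\mu^2D_1^2$. Chebyshev's inequality again gives vanishing risk.

#### 5.2.2 Models at bounded distance

Suppose $D$ is bounded. For two laws $P,P'$, let $\rho$ be the distribution of $x=dP'/d(P+P')\in[0,1]$ under $(P+P')/2$. Then
$$\mathrm{TV}(P,P')=\int|2x-1|\,d\rho,\qquad\int(2x-1)\,d\rho=0 .$$
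Give $P'$ prior weight $\theta\in(0,1)$, and put $y_\theta=\theta x+(1-\theta)(1-x)$. The mutual information between the hypothesis and the observation is
$$\Phi_\rho(\theta)=2\int\big[\theta x\log x+(1-\theta)(1-x)\log(1-x)-y_\theta\log y_\theta\big]\,d\rho .$$
For $j\ge2$, the $j$th derivative of $\Phi_\rho$ at $1/2$ is a fixed nonzero multiple of $\int(2x-1)^j\,d\rho$. Hence $\Phi_\rho$ determines $\rho$.

Pass to a subsequence on which the measures $\rho$ for $(\mathbb P_q,\mathbb P_{q'})$ and for $(\Gamma_q,\Gamma_{q'})$ both converge weakly. The integrand defining $\Phi$ is continuous in $x$. By Corollary 3.2, the two limits have the same $\Phi$, so they coincide. The two total variation distances therefore have the same limit.

The final assertions of the theorem follow from Lemma A.3(a). ∎

### 5.3 Proof of Theorem 3.5

Since $n-k=(d-2)(k-1)$, we have $(k-1)\binom{n-k-1}{d-3}=\binom{n-k}{d-2}$. Thus every pair that meets $S$ has expected entry $\mu+p\vartheta\binom{n-k}{d-2}$. The definition of $\varrho$ gives the same value for pairs outside $S$.

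#### 5.3.1 Achievability

The constants in this part do not depend on $\vartheta$. For a $k$-set $S'$ and $j\in S'$, define
$$Z_j(S')=\sum_{i\in S'}A_{ij}-\frac1{d-1}\sum_{i=1}^nA_{ij}=\sum_{e\ni j}(|e\cap S'|-2)H_e .$$
Let $\hat S$ minimize
$$V(S')=\frac1{pn^{d-1}}\sum_{j\in S'}Z_j(S')^2 .$$
Condition on $S$. Each $Z_j(S')$ is centered, because the expected entries are equal and $k-1=(n-1)/(d-1)$. Only hyperedges of probability $p$ contribute to $Z_j(S)$, so $\mathbb EV(S)\le d^2n$. With $B=4d^2/\varepsilon$, Markov's inequality gives $\mathbb P(V(S)>Bn)\le\varepsilon/4$.

Now suppose $|S'\setminus S|\ge\varepsilon n/4$. For $j\in S'\setminus S$, let $X_j$ count the present hyperedges with $e\cap S'=\{j\}$. At least $c_\varepsilon n^{d-1}$ of the possible such hyperedges have probability at least $p\vartheta/2$:

- for $d=3$, choose the other two vertices in $S\setminus S'$;
- for $d\ge4$, choose all the other vertices outside $S\cup S'$.

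Hence $\operatorname{Var}X_j\ge c_\varepsilon\vartheta pn^{d-1}$. By Fourier inversion, each atom of a sum of independent Bernoulli variables is at most an absolute constant divided by its standard deviation.

Condition further on all hyperedges that meet $S'$ at least twice. The variables $Z_j(S')$, for $j\in S'\setminus S$, are then independent integer translates of $-X_j$. Each satisfies
$$\mathbb E\exp\big(-Z_j(S')^2/(pn^{d-1})\big)\le C_\varepsilon/\sqrt\vartheta .$$
For large enough $\vartheta$, it follows that
$$\mathbb P(V(S')\le Bn)\le e^{Bn}\big(C_\varepsilon/\sqrt\vartheta\big)^{\varepsilon n/4}\le4^{-n}.$$
By a union bound, $|\hat S\triangle S|\le\varepsilon n/2$ with probability at least $1-\varepsilon/4-2^{-n}$. This proves (a).

#### 5.3.2 Lower bound

Let $q,q'$ correspond to planted sets that differ by exchanging two vertices. Then $D_1=0$, and $q-q'$ is supported on hyperedges containing one of those vertices. If $x$ has this support and $\|x\|_\infty\le ap$, then counting gives
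$$\|x^{(t)}\|_2^2\le Ca^2\mu^2n^{3-t}.$$
Apply this to $v-v'$ for $t=3,4$. For $t=2$, use $(v-v')^{(2)}=-(q^2-q'^2)^{(2)}$ and take $a=Cp$. We get $D^2\le C(1+np^2)\le C$. Since $\omega\le1/\mu\to0$, Theorem 3.4 and Lemma A.3(a) give $\mathrm{TV}(\mathbb P_q,\mathbb P_{q'})\le1-c$.

Generate $S$ as follows. Choose $k'=\min(k,n-k)$ disjoint pairs and $k-k'$ further vertices uniformly at random. Let $S$ consist of the further vertices and one member of each pair, chosen by a fair coin.

Even given all the other choices, each coin is guessed incorrectly from $A$ with probability at least $c/2$. An estimator that classifies both members of a pair correctly determines its coin. Hence $\mathbb E|\hat S\triangle S|\ge ck'/2$, which proves (b). ∎

## A Inclusion matrices and Gaussian estimates

### A.1 Right inverses

**Lemma A.1.** There is a positive integer $m_0=m_0(d)$ such that $m_0$ times each coordinate vector of $\mathbb Z^{\mathcal P}$ lies in $\Lambda$ and has bounded length.

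For fixed $r$ and large $n$, there are matrices $R^{(1)},\dots,R^{(r)}\in\mathbb R^{\mathcal E\times\mathcal P}$, supported on disjoint sets of rows, such that
$$WR^{(l)}=\mathrm{Id},\qquad\max_\alpha\sum_f|R^{(l)}_{f\alpha}|\le C,\qquad\max_f\sum_\alpha|R^{(l)}_{f\alpha}|\le\frac CN .$$
Here $C=C(d,r)$. Consequently $\|R^{(l)}\|_{\mathrm{op}}^2\le C/N$, and the eigenvalues of $WW^\top$ lie in $[cN,CN]$.

*Proof.* For a set $V$ of $d+2$ vertices, let $W_V$ be the restriction of $W$ to the pairs and $d$-sets inside $V$. Identify each $d$-set with its complementary pair. Then $W_V$ is the adjacency matrix of the Kneser graph on pairs, whose eigenvalues are $\binom d2$, $-(d-1)$ and $1$. So $W_V$ is invertible, and $m_0=|\det W_V|$ proves the first assertion.

Colour $\mathcal E$ independently and uniformly with $r$ colours. For a pair $\alpha$ and a colour $l$, count the $(d+2)$-sets $V\supset\alpha$ all of whose $d$-subsets have colour $l$. The expected count is at least $cn^d$. Recolouring a hyperedge $f$ changes it by at most $n^{|f\cap\alpha|}$, and the squares of these bounds sum to $O(n^{d+2})$. By the bounded differences inequality, the count is less than half its mean with probability at most $e^{-cn^{d-2}}$. Fix a colouring for which this happens for no $\alpha$ and $l$.

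Define column $\alpha$ of $R^{(l)}$ as the average of column $\alpha$ of $W_V^{-1}$ over the counted sets $V$, extended by zero. This is a right inverse with bounded column sums. Each $f$ lies in $O(n^2)$ sets $V$, so the row sums are $O(n^{2-d})$.

The Schur test bounds the operator norms of $R^{(l)}$ and $W$. The identity $x=(R^{(l)})^\top W^\top x$ gives the lower eigenvalue bound. ∎

### A.2 Marginals

**Lemma A.2.** For $x\in\mathbb R^{\mathcal E}$ and fixed $j$,
$$\Big\|\sum_ex_ew_e^{\otimes j}\Big\|_2^2\le C_j\sum_{t=2}^d\|x^{(t)}\|_2^2,\qquad\Big\|\sum_ex_ew_ew_e^\top\Big\|_2^2\asymp\sum_{t=2}^4\|x^{(t)}\|_2^2 .$$
If $\|x\|_\infty\le ap$, then $\|x^{(t)}\|_2^2\le Ca^2\mu^2n^{4-t}$.

*Proof.* The tensor entry at $(\alpha_1,\dots,\alpha_j)$ is $x_V^{(|V|)}$, where $V=\bigcup_i\alpha_i$. Each $V$ arises a bounded number of times. For $j=2$, exactly the sets of sizes $2$, $3$ and $4$ arise. For the last bound, there are at most $n^t$ entries, each at most $apn^{d-t}$ in absolute value. ∎

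### A.3 Gaussian comparison

**Lemma A.3.** Let $|\eta|\le1/10$.

(a) The conditional laws of $G_\eta$ under $q$ and $q'$ have Kullback–Leibler divergence of order $D^2$. Their total variation distance lies between $1-e^{-cD^2}$ and $\sqrt{1-e^{-CD^2}}$.

(b) If $\eta>0$, then $0\le I(U;G_{-\eta})-I(U;G_\eta)\le C\eta\bar D^2$.

*Proof.* By Lemma A.1, all the covariance matrices have eigenvalues in $[c\mu,C\mu]$.

(a) Let $\Sigma,\Sigma'$ be the two covariances. The eigenvalues $\lambda_i$ of $\Sigma^{-1}\Sigma'$ lie in $[c,C]$, and $\sum_i(\lambda_i-1)^2\asymp D_2^2$ by Lemma A.2. The divergence and the negative logarithm of the Hellinger affinity each consist of a mean term of order $D_1^2$ and a covariance term. The covariance terms are, respectively,
$$\frac12\sum_i(\lambda_i-1-\log\lambda_i)\qquad\text{and}\qquad\frac12\sum_i\log\frac{1+\lambda_i}{2\sqrt{\lambda_i}} .$$
Both are of order $D_2^2$. If the affinity is $a$, then $1-a\le\mathrm{TV}\le\sqrt{1-a^2}$.

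(b) For $|\tau|\le\eta$, let $\Sigma_{q,\tau}$ be the conditional covariance of $G_\tau$, and let
$$g_q=-\Sigma_{q,\tau}^{-1}(G_\tau-Wq)$$
be its score. The score of a mixture is the corresponding conditional expectation of $g_q$. De Bruijn's identity therefore gives
$$-\frac d{d\tau}I(U;G_\tau)=\frac p2\,\mathbb E\big\|W^\top\big(\mathbb E[g_q\mid U,G_\tau]-\mathbb E[g_q\mid G_\tau]\big)\big\|_2^2\le C\mu\,\mathbb E\|g_q-g_{q^0}\|_2^2 .$$
The inequality holds because $g_{q^0}$ is a function of $G_\tau$ alone. Finally,
$$g_q-g_{q^0}=(\Sigma_{q^0,\tau}^{-1}-\Sigma_{q,\tau}^{-1})(G_\tau-Wq)+\Sigma_{q^0,\tau}^{-1}W(q-q^0),$$
which has second moment at most $C\bar D^2/\mu$. Integrating over $\tau$ proves (b). ∎
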